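# Rational Learning With Partial Feedback: On the "All-or-Nothing" Assumption in a Two-Action Model of Judgment Bias

Claude

*Autonomous unpublished manuscript*

Le Mens and Denrell (2011) argued that a rational learner eventually favors an action that is always observed over one that is observed only when selected. Here we show that this all-or-nothing contrast is not needed. We let each of two actions, with payoffs from a common family, be observed with its own probability when it is not selected. When both probabilities are positive, and under regularity conditions met by standard Bernoulli and normal models, each of the two possible ranking errors has probability asymptotic to a constant times $t^{-1/2}$ after $t$ periods. The constant is larger for errors in favor of the more accessible action, however small the gap in access. If the true qualities are equal, that action keeps a strict majority in the limit. We also show that the index policy used in the original proof can be suboptimal, and we recover the original conclusion for optimal policies under independent priors. For normal payoffs, independent normal priors with equal means, and one action always observed, we prove the asymmetry in every period from the second on.

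*Keywords:* learning, sampling, judgment biases, bandit problems, incidental information

---

People learn most about the alternatives they choose. Because they avoid those that have disappointed them, unfavorable impressions are corrected less often than favorable ones (Denrell, 2005; Denrell & March, 2001). Sampling explanations of judgment biases usually add that people overlook such distortions in their evidence (Fiedler & Juslin, 2006).

Le Mens and Denrell (2011) questioned the need for this addition. Their decision maker maximizes discounted payoffs from two actions. Action $I$ is always observed, and action $S$ is observed only when selected. Their Theorem 1 states that mistaken preferences for $S$ eventually disappear, whereas mistaken preferences for $I$ do not. The mechanism is permanent abandonment, as in other work on incomplete learning by optimal agents (Brezzi & Lai, 2000; De Lara, 2017; Rothschild, 1974) and myopic ones (Banihashem, Hajiaghayi, Shin, & Slivkins, 2023).

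Access to information, however, is usually a matter of degree. Think of a buyer choosing between a prominent supplier and an obscure one. She often hears about the first while using the second, and occasionally hears about the second while using the first. Any trickle of news eventually corrects every mistake, so an argument based on abandonment no longer applies. For this case, Le Mens and Denrell reported a 20-period simulation with observation probabilities of 10% and 75%, and suggested that their conclusion should carry over. Denrell (2024, Theorem 5) proved a related result for one alternative, normal distributions, and two stages of sampling, with the second sample size a given increasing function of the first estimate.

The main contribution of this article is a theorem for two unknown actions, optimal sampling, and every pair of positive observation probabilities. Under regularity conditions, it gives the direction of the long-run asymmetry and its size to first order. To our knowledge, neither has been established before. The proof uses a diffusion limit of the kind studied by Fan and Glynn (2021) and Kuang and Wager (2024). The convergence theory of Kuang and Wager concerns continuous sampling rules. Our limiting rule is discontinuous and needs a separate argument.

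We begin with a normal model in which the asymmetry can be proved period by period. We then state the general theorem and discuss its implications. The formal proofs are in the Appendix.

## A Simple Setting

In each period, a decision maker selects $S$ or $I$, and she receives and observes its payoff. The payoff of an unselected action $i$ is observed with probability $q_i$, independently of everything else. She knows these probabilities, has correct priors, and uses Bayes's rule. She maximizes her expected payoff with discount factor $\delta\in(0,1)$. Our results apply to every optimal policy, however it breaks ties.

Let $u^S,u^I$ be the qualities (mean payoffs) and $\hat u^S_t,\hat u^I_t$ their posterior means after $t$ periods. Write
$$\Delta=u^S-u^I,\qquad D_t=\hat u^S_t-\hat u^I_t .$$
The probabilities of mistakenly preferring $I$ and of mistakenly preferring $S$ are
$$\alpha_t=P(D_t<0<\Delta),\qquad \beta_t=P(\Delta<0<D_t).$$
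In this section, payoffs are normal with known variance, the priors are independent and normal, and $0\le q_S<q_I=1$.

### The Optimal Policy

For $q_S=0$, Le Mens and Denrell (2011, Lemma 2) state that it is optimal to compare the Gittins index of $S$ with the estimate of $I$. Their theorem is proved from this lemma. The lemma can fail, because forthcoming news about $I$ can remove most of the value of learning about $S$.

To see this, take unit payoff variance, $u^S\sim N(0,1)$, and $u^I\sim N(m,\kappa^2)$. The Gittins index of $S$ is positive, and we choose $m>0$ below it. The index rule then starts with $S$ and earns at most $\frac{\delta}{1-\delta}E\max(u^S,u^I)$.

Instead, start with $I$ and observe $u^I+\varepsilon$. Keep $I$ forever if this payoff is positive, and otherwise switch to $S$ forever. This choice is wrong only if $|\Delta|\le|u^S+\varepsilon|$. Given $u^S$ and $\varepsilon$, the density of $\Delta$ is at most $1/(\kappa\sqrt{2\pi})$. The expected loss in each later period is therefore at most $E(u^S+\varepsilon)^2/(\kappa\sqrt{2\pi})<1/\kappa$. This policy beats the index rule when $\kappa>\delta/((1-\delta)m)$.

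We use two weaker facts in place of an index. First, $S$ is selected in period $t+1$ only if
$$-D_t\le\frac{\delta}{1-\delta}E_t[\Delta^+],\tag{1}$$
where $E_t$ is the expectation given the first $t$ periods. Otherwise, selecting $I$ forever is better even than selecting $S$ and then being told both qualities. This fact holds for all the models below.

Second, when $q_I=1$, the decision maker selects $S$ whenever $D_t>0$. Doing so pays more now and reveals both payoffs, so she can imitate any continuation that starts with $I$ (cf. Blackwell, 1953).

### Implications of the Optimal Policy

In this setting, the qualification that $t$ be large can be removed from the original theorem.

**Proposition 1.** *In the setting of this section, suppose the prior means are equal. Then, for every $t\ge2$,*
$$P(D_t<0)>1/2\qquad\text{and}\qquad\alpha_t>\beta_t .$$

Once the estimates cross, either action is equally likely to come out ahead. A lead for $S$ is then tested against all the available evidence. A lead for $I$ may be tested against less, so it is more likely to survive.

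## A General Result on Rational Learning With Partial Feedback

### Model: Learning With Unequal Access to Information

We now allow $q_S,q_I\in[0,1]$. Qualities lie in an open interval $\Gamma$. Given the qualities, all payoffs are independent, and those of action $i$ have distribution $F_{u^i}$. Each $F_u$ has mean $u$ and a strictly positive density with respect to a common measure. The prior has a positive density $f$ on $\Gamma^2$, and payoffs are integrable under the prior.

Part of the theorem uses three regularity conditions, stated precisely in the Appendix. In words:

- (a) The variance $\sigma^2(u)$ of $F_u$ is positive and continuous, and third moments are locally bounded.
- (b) The prior density is continuous and has an integrable envelope.
- (c) Posterior means stay close to sample means.

They hold for Bernoulli payoffs with independent Beta priors whose parameters are at least 1, or with any prior density that is continuous and positive on $[0,1]^2$. They also hold for normal payoffs of known variance with any nondegenerate bivariate normal prior. The qualities may thus be correlated.

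### The Optimal Policy

When both $q_S$ and $q_I$ are below 1, each action has information value, and we do not compute the optimal policy. We show instead (Lemma 3) that, after $n$ observations of each action, it follows the sample means unless they differ by $o(n^{-1/2})$. This margin is negligible relative to the sampling error.

### Beliefs Under an Optimal Policy: Direction and Size of the Asymmetry

**Theorem 2.** *Suppose the decision maker follows an optimal policy.*

*(i) Suppose $q_S=0<q_I$ and the priors are independent. Then $\beta_t\to0$, and $\alpha_t$ has a positive limit. Moreover, for almost every fixed pair of qualities, the probability of a mistaken ranking tends to zero if $u^S<u^I$ and to a positive limit if $u^S>u^I$.*

*(ii) Suppose $q_S,q_I>0$ and Conditions (a) to (c) hold. Let $K=\int_\Gamma\sigma(u)f(u,u)\,du$. Then*
$$\sqrt t\,\alpha_t\to K\,c(q_S,q_I),\qquad \sqrt t\,\beta_t\to K\,c(q_I,q_S).$$
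*The function $c$, given by Equation 3 in the Appendix, is positive, finite, and depends only on the observation probabilities. It satisfies*
$$c(q_S,q_I)>c(q_I,q_S)\quad\text{if and only if}\quad q_S<q_I .$$

*(iii) Under the hypotheses of (ii), fix the true qualities at $u^S=u^I=u\in\Gamma$, leaving the decision maker's prior unchanged. Then*
$$P_{u,u}(D_t<0)\to p(q_S,q_I).$$
*The limit depends only on the observation probabilities, and it exceeds $1/2$ if and only if $q_S<q_I$.*

*(iv) Suppose $q_S<q_I$, the hypotheses of (i) or (ii) hold, and $P(u^S>u^I)=1/2$. Then $P(D_t<0)>1/2$ for all large $t$.*

Part (i) recovers the original conclusion for Bayesian learners without the index lemma, and it extends the conclusion to every $q_I>0$. Parts (ii) and (iii) are the main results. They concern learners who eventually discover both qualities.

For intuition, note that $D_t$ is a martingale whose volatility depends on the selected action. Such a process tends to linger on the side of zero where it moves more slowly, as in the oscillating Brownian motion of Keilson and Wellner (1978). If the sample sizes are equal and $q_S<q_I$, the slow side is the one that favors $I$.

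This intuition is incomplete, because the sample sizes depend on past choices. After many selections of $S$, selecting $I$ can be the more informative choice. The proof therefore measures time by the remaining variance. On this clock, the difference in estimates becomes a Brownian motion, and its sign drives a differential equation for the share of selections given to $S$. We compare the solution with its mirror image, reflected about the selection ratio $\sqrt{q_S/q_I}$. For this reflection, both the differential equation and the conversion back to calendar time favor $I$.

### Robustness and Limits

The proofs of (ii) and (iii) also apply when the action ranked higher is replaced by the action selected next. The theorem covers the discounted, infinite-horizon version of the Bernoulli example with probabilities of 10% and 75%.

We treat only two actions with a common payoff family. The constants $c$ and $p$ are expressed through Brownian motion, not in closed form. Outside Proposition 1, we make no claim about small $t$.

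## Theoretical Implications

Parts (ii) and (iii) use rationality only through the conclusion of Lemma 3. That conclusion also holds for a naive learner who ranks and selects actions by their sample means. Under the hypotheses of (ii), the naive and rational learners therefore have the same error probabilities to first order, whatever the fixed discount factor. Understanding how her sample was produced does not reduce the leading term of the learner's asymmetry.

## Empirical Implications

By (ii), the excess of mistakes in favor of the accessible action fades as $t^{-1/2}$. It is proportional to $K$, which measures how common close contests are and how noisy their payoffs are. Part (iii) suggests a direct test. An experimenter can give two actions the same payoff distribution, without telling participants, and vary only the two positive rates of incidental feedback. The model predicts a lasting majority for the action with the higher rate.

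## Conclusion

A rational preference for accessible alternatives does not require that information about the others be cut off. In the regular two-action models studied here, any gap between two positive observation probabilities produces it in the long run.

## Appendix: Belief Asymmetries Under Partial Feedback

### Optimal Experimentation

**Notation.** Let $R^i_j$ be the $j$th observation of action $i$, with both sequences drawn in advance. The $j$th selection of $I$ reveals $S$ if $\xi_j=1$, and the $j$th selection of $S$ reveals $I$ if $\zeta_j=1$. These coins are independent, with means $q_S$ and $q_I$. With $\bar R^S,\bar R^I$ the current sample means, put
$$G=\bar R^S-\bar R^I,\qquad M=1+|\bar R^S|+|\bar R^I| .$$

The continuation of an optimal policy is almost surely optimal after each finite history. Because the payoff densities are positive, finite histories have the same null sets under the prior and under every fixed pair of qualities.

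**Regularity conditions.**

(a) The variance $\sigma^2(u)$ is positive and continuous, and $\int|x|^3dF_u(x)$ is locally bounded in $u$.

(b) The density $f$ is continuous. With $H(x,y)=1+x^2+y^2+\sigma^2(x)+\sigma^2(y)$, we have $f(x,y)H(x,y)\le\bar f(y)$ for some function $\bar f$ integrable on $\Gamma$.

(c) There are constants $C$ and $\rho_n=o(n^{-1/2})$ with the following property. Whenever each action has been observed at least $n\ge1$ times, $|\hat u^i-\bar R^i|\le\rho_nM$ for both $i$, and the posterior expected absolute payoff of each action is at most $CM$.

In the examples listed in the text, (a), (b), and the bound on absolute payoffs are immediate. For Beta and bivariate normal priors, the conjugate formulas give $\rho_n=O(1/n)$.

For Bernoulli payoffs and $f$ continuous and positive on $[0,1]^2$, start from the posterior under a uniform prior. Its means are within $1/n$ of the sample means, and its standard deviations are at most $n^{-1/2}$. Reweighting it by $f$ shifts each mean by
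$$\frac{|\operatorname{Cov}(u^i,f)|}{Ef}\le\frac{n^{-1/2}\operatorname{sd}(f)}{\min f}.$$
By uniform continuity, $\operatorname{sd}(f)\to0$ uniformly over histories, which gives (c).

**Lemma 3.** *Under Condition (c), there are constants $\rho'_n=o(n^{-1/2})$ such that the following holds almost surely. If each action has been observed at least $n$ times and $|G|>\rho'_nM$, then the action with the higher sample mean has the higher estimate and is selected.*

*Proof.* Condition on such a history. Let $D$ be the current difference in estimates and $D^{(k)}$ its value $k\ge1$ periods later, under any continuation. Let $T_k$ be the sum of the absolute values of the next $k$ entries of both payoff sequences. Then $ET_k\le2kCM$.

In $k$ periods, the two sample means change in total by at most $J_k=(T_k+kM)/n$. Hence
$$|D^{(k)}-D|\le J_k+2\rho_n(2M+J_k),$$
and the expectation of this bound is at most $C_1k(\rho_n+1/n)M$.

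Suppose $D>0$, and measure payoffs relative to always selecting $I$. Always selecting $S$ yields $\sum_{k\ge0}\delta^kD$. A continuation that starts with $I$ yields at most $\sum_{k\ge1}\delta^k(D+E|D^{(k)}-D|)$. So $I$ is suboptimal if $D>C_2(\rho_n+1/n)M$, where $C_2=C_1\sum_k k\delta^k$. The case $D<0$ is symmetric. Since $|D-G|\le2\rho_nM$, we can take $\rho'_n=C_2(\rho_n+1/n)+2\rho_n$. ∎

### The Limiting Allocation

In this subsection and the next, $q_S,q_I>0$. For amounts of time $a$ and $b$ spent on $S$ and $I$, define
$$n_S=a+q_Sb,\quad n_I=q_Ia+b,\quad V(a,b)=\frac1{n_S}+\frac1{n_I},\quad w(\theta)=V(\theta,1-\theta).$$
The variance $V$ is strictly decreasing in each argument and homogeneous of degree $-1$.

Under $P_h$, let $z(v)$, $v\ge0$, be a standard Brownian motion started at $h$. Consider a path in the $(a,b)$ plane, indexed by $v=V(a,b)$ as $v$ falls from $\infty$ to $0$. We require that only $a$ increase where $z(v)>0$ and that only $b$ increase where $z(v)<0$. With $\theta=a/(a+b)$ and $\tau=-\log v$, this is the equation
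$$\frac{d\theta}{d\tau}=g_+(\theta)\mathbf 1\{z(v)>0\}-g_-(\theta)\mathbf 1\{z(v)<0\},\tag{2}$$
understood in integral form, where
$$g_+(\theta)=\frac{(1-\theta)w(\theta)}{|\partial_aV(\theta,1-\theta)|},\qquad g_-(\theta)=\frac{\theta\,w(\theta)}{|\partial_bV(\theta,1-\theta)|}.$$
These functions are smooth on $[0,1]$ and positive, except that $g_+(1)=g_-(0)=0$. Solutions therefore stay in $[0,1]$ as $v$ decreases.

**Lemma 4.** *For every $h$, almost surely, Equation 2 has exactly one solution $\Theta(v)\in[0,1]$ defined for all $v>0$. Solutions started anywhere in $[0,1]$ at $v=k$ converge to $\Theta$ locally uniformly as $k\to\infty$.*

*Proof.* Solutions are uniformly Lipschitz in $\tau$. By the Arzelà–Ascoli theorem, solutions started at $v=k$ have limit points, and each limit point solves Equation 2. It remains to prove uniqueness. The argument is related to the splitting method for monotone random maps (Dubins & Freedman, 1966).

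Extend $g_\pm$ to Lipschitz functions on $\mathbb R$. Fix rationals $v_0>0$ and $\theta_0\in(0,1)$. Let $y(v)$, $v\ge v_0$, be the solution with $y(v_0)=\theta_0$. It is adapted to the filtration of $z$. Solutions cannot cross. So if two $[0,1]$-valued solutions lay on opposite sides of $\theta_0$ at $v_0$, then $y$ would remain in $[0,1]$ for all $v\ge v_0$. It suffices to show that this has probability zero.

Choose $\varepsilon>0$ so that a $[0,1]$-valued solution moves by at most $1/4$ between $v$ and $(1+\varepsilon)v$. Then choose $L>1+\varepsilon$ so large that the value of such a solution at $(1+\varepsilon)v$ is above $3/4$ if $z>0$ on $[(1+\varepsilon)v,Lv]$, and below $1/4$ if $z<0$ there. Neither constant depends on $v$.

Let $v_1$ be the first zero of $z$ after $v_0$, and $v_{j+1}$ the first zero after $Lv_j$. Call stage $j$ successful if either

- $y(v_j)\le1/2$ and $z>0$ on $[(1+\varepsilon)v_j,Lv_j]$, or
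- $y(v_j)>1/2$ and $z<0$ on that interval.

A success is incompatible with $y$ remaining in $[0,1]$. By the strong Markov property, symmetry, and scaling, each stage succeeds with the same positive conditional probability. Almost surely, some stage succeeds. ∎

The calendar time along this path is $s=a+b=w(\Theta(v))/v$. Its derivative in $\tau$ is almost everywhere $v/|\partial_aV|$ or $v/|\partial_bV|$. Thus $v\mapsto s$ is a decreasing, locally bi-Lipschitz bijection of $(0,\infty)$. Let $Z^*(s)$ be the value of $z$ when the calendar time is $s$. The constants of Theorem 2 are
$$c(q_S,q_I)=\int_0^\infty P_h(Z^*(1)<0)\,dh,\qquad p(q_S,q_I)=P_0(Z^*(1)<0).\tag{3}$$
The first is finite, because $Z^*(1)\ge\min\{z(v):v\le\max w\}$.

Brownian scaling and uniqueness give
$$\begin{aligned}&\Theta(v)\text{ under }P_h\text{ has the law of }\Theta(1)\text{ under }P_{h/\sqrt v},\\ &\sqrt s\,Z^*(s)\text{ under }P_h\text{ has the law of }Z^*(1)\text{ under }P_{h\sqrt s}.\end{aligned}\tag{4}$$
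The zero set of $z$, and hence that of $Z^*$, has Lebesgue measure zero. By Fubini's theorem and Equation 4,
$$P_h(Z^*(1)=0)=0\quad\text{for }h=0\text{ and for almost every }h.\tag{5}$$
Exchanging the labels of the actions now gives
$$c(q_I,q_S)=\int_0^\infty P_{-h}(Z^*(1)>0)\,dh,\qquad p(q_I,q_S)=1-p(q_S,q_I).\tag{6}$$

**Lemma 5.** *Assume Condition (a) and the conclusion of Lemma 3. Fix $u\in\Gamma$ and $h\in\mathbb R$. If $u^I=u$ and $u^S=u+h\sigma(u)/\sqrt t$, then $\sqrt t\,G_t/\sigma(u)$ converges in distribution to $Z^*(1)$ under $P_h$.*

*Proof.* *Step 1: Subsequential limits.* After $i$ selections of $S$ and $j$ selections of $I$, the sample sizes are $i+\xi_1+\dots+\xi_j$ and $j+\zeta_1+\dots+\zeta_i$. The difference in sample means is therefore a random field $G(i,j)$ that does not depend on the policy.

Apply the law of large numbers to the coins and Donsker's theorem for triangular arrays to the payoffs. Condition (a) supplies the Lyapunov condition. Then $\sqrt t\,G(\lfloor ta\rfloor,\lfloor tb\rfloor)/\sigma(u)$ converges in distribution, uniformly on compact sets away from the origin, to
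$$Z(a,b)=h+\frac{W_1(n_S)}{n_S}-\frac{W_2(n_I)}{n_I},$$
where $W_1,W_2$ are independent standard Brownian motions.

The number of selections of $S$ by period $ts$, divided by $t$ and interpolated, is nondecreasing and 1-Lipschitz in $s\in[0,1]$. Every subsequence thus has a further subsequence along which it converges, jointly with the field, to some $a(s)$.

For $s$ bounded away from zero, both sample sizes are of order $t$ and $M$ is bounded, with probability tending to one. The rescaled threshold $\sqrt t\rho'_nM$ in Lemma 3 therefore tends to zero. By Skorokhod's representation (Billingsley, 1999), $a$ has slope 1 wherever $Z(a(s),s-a(s))>0$ and slope 0 wherever $Z(a(s),s-a(s))<0$. We must show that $Z(a(1),1-a(1))$ has the law of $Z^*(1)$.

*Step 2: Two bounding rules.* For $k\ge2$, choose $\varepsilon_k$ so that $1/k$ is an integer multiple of it. Take it so small that, with probability at least $1-1/k$, the field $Z$ varies by less than $1/k$ between points of $\{1/k\le a+b\le1\}$ within sup-distance $2\varepsilon_k$.

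The *upper rule* selects $S$ until time $1/k$. In each later block of length $\varepsilon_k$, it selects $S$ if $Z>-1/k$ at the point where the block starts, and $I$ otherwise. The *lower rule* selects $I$ until time $1/k$ and then uses the threshold $+1/k$. Let $a^\pm_k(s)$ be the time they have spent on $S$ by time $s$.

On the event just described, $a\le a_k^+$ at every block endpoint. This is clear at time $1/k$. The inequality persists through a block if the upper rule selects $S$, or if $a_k^+-a\ge\varepsilon_k$ at its start. In the remaining case, the path $(a(s),s-a(s))$ stays within $2\varepsilon_k$ of a point where $Z\le-1/k$. Then $Z<0$ along it, and $a$ is constant in that block. The symmetric argument applies to the lower rule, so
$$P\big(a_k^-(1)\le a(1)\le a_k^+(1)\big)\ge1-1/k.\tag{7}$$

*Step 3: Replacing the field by $z$.* If $(a,b)\le(a',b')$ coordinatewise, the covariance of $Z$ at these points is $V(a',b')$, the smaller of the two variances. Along any fixed monotone path, $Z$ therefore has the same law as $z\circ V$.

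Each rule has finitely many possible paths up to time 1. Whether it follows a given path depends only on the values along that path. Summing over paths shows that the joint law of the endpoint and the value there is unchanged if the rule reads $z\circ V$ in place of $Z$.

*Step 4: Closing the gap.* Run either rule on $z\circ V$, and continue it forever. Its share $\theta_k(v)$ satisfies Equation 2 with the current selection in place of the sign of $z$.

Fix $v$ with $z(v)\ne0$. The calendar time at $v$ lies between $\min w/v$ and $\max w/v$, so the variance at the start of the current block tends to $v$. For large $k$, the selection at $v$ thus agrees with the sign of $z(v)$. By the Arzelà–Ascoli theorem, bounded convergence, and Lemma 4, $\theta_k\to\Theta$ locally uniformly.

The variance at calendar time 1 solves $w(\theta_k(v))=v$, so it converges to the unique solution of $w(\Theta(v))=v$. Hence the endpoints of the two rules have a common limit, and the values there converge to $Z^*(1)$.

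By Step 3, $Ea_k^+(1)-Ea_k^-(1)\to0$ for the rules run on $Z$. With Equation 7, this gives $E|a_k^+(1)-a(1)|\to0$. Continuity of $Z$ and Step 3 now identify the law of $Z(a(1),1-a(1))$ as that of $Z^*(1)$. ∎

### Direction of the Asymmetry

**Lemma 6.** *The function $c$ is positive. If $q_S<q_I$, then $c(q_S,q_I)>c(q_I,q_S)$ and $p(q_S,q_I)>1/2$.*

*Proof.* *Step 1: Occupation formulas.* Let $\theta^*$ be the share of $S$ at calendar time 1. Then
$$1-\theta^*=\int_0^1\mathbf 1\{Z^*(s)<0\}\,ds .$$
The path is monotone, so it crosses the line $a+b=1$ and the curve $V=w(\theta)$ on the same side of their common point $(\theta,1-\theta)$. That is, $\theta^*-\theta$ and $\Theta(w(\theta))-\theta$ have the same sign. Computing $E_h(1-\theta^*)$ in two ways with Equation 4 gives
$$\int_0^1P_{h\sqrt s}(Z^*(1)<0)\,ds=\int_0^1P_{h/\sqrt{w(\theta)}}(\Theta(1)<\theta)\,d\theta.\tag{8}$$
The same identity holds with both inequalities reversed.

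Put $\lambda=\sqrt{q_S/q_I}$, and introduce the coordinate $x$ by
$$r=\frac ab=\frac{\theta}{1-\theta}=\lambda e^x .$$
Let $X=X(z)$ be the coordinate of $\Theta(1)$. It is almost surely finite, because $z$ takes both signs on $(1,\infty)$. Define
$$\omega_0(x)=\frac{d\theta}{dx},\qquad\omega_1(x)=\sqrt{w(\theta)}\,\frac{d\theta}{dx},$$
and
$$\begin{aligned}A_0(x)&=P_0(X<x),& A_1(x)&=\int_0^\infty P_h(X<x)\,dh,\\ B_0(x)&=P_0(X>x),& B_1(x)&=\int_0^\infty P_{-h}(X>x)\,dh.\end{aligned}$$
Take $h=0$ in Equation 8 and its counterpart, and then integrate them over $h>0$ and $h<0$, respectively. Using Equation 6 and $\int_0^1s^{-1/2}ds=2$, we obtain
$$\begin{aligned}p(q_S,q_I)&=\int A_0\omega_0,& 1-p(q_S,q_I)&=\int B_0\omega_0,\\ 2c(q_S,q_I)&=\int A_1\omega_1,& 2c(q_I,q_S)&=\int B_1\omega_1.\end{aligned}\tag{9}$$

Each $A_j$ is nondecreasing, and it is finite because these integrals are finite. Since $X$ is finite, $A_j(x)\to0$ as $x\to-\infty$, and $A_j(x)>0$ for large $x$. In particular, $c>0$.

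From now on, $q_S<q_I$. Put $\mu=(1+q_S)/(1+q_I)$. Since $(1+q)/\sqrt q$ is strictly decreasing on $(0,1]$, we have $\lambda<\mu<1$. Also,
$$V(r,1)=\frac{1+q_I}{q_I}\cdot\frac{r+\mu}{(r+q_S)(r+1/q_I)}.\tag{10}$$

*Step 2: Reflecting the path.* Let
$$\eta(x)=\frac{a|\partial_aV|}{V}=\frac r{r+q_S}+\frac r{r+1/q_I}-\frac r{r+\mu}.$$
By homogeneity, $1-\eta=b|\partial_bV|/V$, so $0<\eta<1$. In the coordinate $x$, Equation 2 has velocity $1/\eta(x)$ where $z>0$ and $-1/(1-\eta(x))$ where $z<0$.

For positive $y,y'$, the sum $y/(1+y)+y'/(1+y')$ equals 1 if $yy'=1$ and is below 1 if $yy'<1$. Let $r'=\lambda e^{-x}$, so that $rr'=q_S/q_I<\mu^2$. Pair the first term of $\eta(x)$ with the second term of $\eta(-x)$, and conversely. This gives
$$\eta(x)+\eta(-x)=2-\frac r{r+\mu}-\frac{r'}{r'+\mu}>1.\tag{11}$$

The negative of a solution driven by $-z$ has velocity $1/(1-\eta(-x))$ where $z>0$ and $-1/\eta(-x)$ where $z<0$. By Equation 11, these exceed the corresponding velocities of a solution driven by $z$. Start both from $x=0$ at $v=k$, apply the comparison theorem for scalar differential equations, and let $k\to\infty$. Lemma 4 gives $X(z)\le-X(-z)$ almost surely. Therefore
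$$B_j(x)\le A_j(-x),\qquad j=0,1.\tag{12}$$

*Step 3: Reflecting the weights.* Put $x_0=\log(\mu/\lambda)$ and $x_1=\log(1/\lambda)$, so that $0<x_0<x_1$. We have $d\theta/dx=r/(1+r)^2$ and $w(\theta)=(1+r)V(r,1)$. Up to positive constant factors, Equation 10 then gives
$$\omega_0(x)\propto\cosh^{-2}\frac{x-x_1}2,\qquad\omega_1(x)\propto\frac{\cosh^{1/2}\frac{x-x_0}2\;\cosh^{-3/2}\frac{x-x_1}2}{(2\lambda\cosh x+q_S+1/q_I)^{1/2}}.$$
Fix $x>0$. The function $\psi(y)=\cosh\frac{x+y}2\big/\cosh\frac{x-y}2$ is strictly increasing, and $\psi(0)=1$. Thus
$$\frac{\omega_0(x)}{\omega_0(-x)}=\psi(x_1)^2>1,\qquad\frac{\omega_1(x)}{\omega_1(-x)}=\frac{\psi(x_1)^{3/2}}{\psi(x_0)^{1/2}}>1 .$$
Together with Equation 12, this yields
$$\int(A_j-B_j)\,\omega_j\ge\int_0^\infty\big[A_j(x)-A_j(-x)\big]\big[\omega_j(x)-\omega_j(-x)\big]\,dx>0 .$$
The last inequality is strict because the first bracket is nonnegative everywhere and positive for large $x$. Equation 9 completes the proof. ∎

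### Proof of Theorem 2

*(i)* We use the familiar martingale argument that limiting actions are myopically optimal (Easley & Kiefer, 1988). Let $\mathcal E$ be the event that $S$ is selected infinitely often. The martingale $D_t$ converges to a limit $D_\infty$. Since $q_I>0$, action $I$ is observed infinitely often, and the infinite history determines $u^I$.

On $\mathcal E$, the history also determines $u^S$. There, $D_t\to\Delta$ and $E_t[\Delta^+]\to\Delta^+$. Equation 1 holds infinitely often, which forces $\Delta\ge0$. Hence $D_\infty=\Delta>0$ almost surely on $\mathcal E$.

An optimal continuation does at least as well as always selecting $S$. For $t\ge k$, it follows that
$$D_t\le E_t\big[|\Delta|\,\mathbf 1\{S\text{ is selected after period }k\}\big].$$
Letting $t\to\infty$ and then $k\to\infty$ gives $D_\infty\le0$ off $\mathcal E$. By independence of the priors, off $\mathcal E$ we also have
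$$D_\infty=E[u^S\mid R^S_1,\dots,R^S_n]-u^I$$
for some finite $n$. For each fixed $n$, this difference is almost surely nonzero, because $u^I$ has a density and is independent of the first term. So $D_\infty<0$ almost surely off $\mathcal E$.

It follows that $\beta_t\to0$, $P(D_t=0)\to0$, and $\alpha_t\to P(\mathcal E^c,\Delta>0)$. The corresponding limits hold for almost every fixed pair of qualities.

Finally, $\mathcal E\subseteq\{\Delta>0\}$ almost surely. So for almost every $y\in\Gamma$ there are $x<y$ and $n$ such that, under qualities $(x,y)$, action $S$ is selected at most $n$ times with positive probability. This event depends on the payoffs of $S$ only through $R^S_1,\dots,R^S_n$. Because the payoff densities are positive, it also has positive probability under $(x',y)$ for every $x'\in\Gamma$. Taking $x'>y$ proves (i).

*(ii)* Let $n=\lfloor t\min(q_S,q_I)/2\rfloor$. Let $\Xi_t$ be the event that each coin sequence has at least $n$ successes among its first $t$ entries. It is independent of the qualities, and its complement has exponentially small probability. On $\Xi_t$, each action has been observed at least $n$ times by period $t$.

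Let $U$ be the sum, over the two actions, of the largest absolute error of a sample mean based on $n$ or more observations. Sample means are reverse martingales, so Doob's inequality gives
$$E[U^2\mid u^S,u^I]\le8\big(\sigma^2(u^S)+\sigma^2(u^I)\big)/n .$$
By Lemma 3, a wrong or tied ranking on $\Xi_t$ requires
$$|\Delta|\le U+\rho'_n\big(1+|u^S|+|u^I|+U\big).$$
The right side has conditional second moment at most $C_3H(u^S,u^I)/t$. When $\Delta=\gamma/\sqrt t$, the conditional probability of $\Xi_t$ together with a wrong or tied ranking is therefore at most $C_4H(u^S,u^I)\min(1,\gamma^{-2})$.

Extend $f$ by zero outside $\Gamma^2$. Then
$$\sqrt t\,\alpha_t=\int_\Gamma\int_0^\infty f\Big(u+\frac\gamma{\sqrt t},u\Big)\,P_{u+\gamma/\sqrt t,\,u}(D_t<0,\ \Xi_t)\,d\gamma\,du+o(1).$$
By Condition (b), the integrand is dominated by the integrable function $C_4\bar f(u)\min(1,\gamma^{-2})$. By Lemmas 3 and 5 and Equation 5, it converges almost everywhere to $f(u,u)P_{\gamma/\sigma(u)}(Z^*(1)<0)$. Substituting $\gamma=h\sigma(u)$ gives $\sqrt t\,\alpha_t\to Kc(q_S,q_I)$. Here $K>0$, and $K$ is finite by Condition (b).

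The same argument, with Equation 6, gives $\sqrt t\,\beta_t\to Kc(q_I,q_S)$ and $\sqrt t\,P(D_t=0)\to0$. Lemma 6, applied to both labelings of the actions, gives the comparison of the constants.

*(iii)* Apply Lemmas 3 and 5 and Equation 5 with $h=0$. The comparison with $1/2$ follows from Lemma 6 and Equation 6.

*(iv)* We have
$$P(D_t<0)-\tfrac12=\alpha_t-\beta_t-P(D_t=0,\Delta<0).$$
Under the hypotheses of (i), this has a positive limit. Under those of (ii), it has a positive limit after multiplication by $\sqrt t$. ∎

### Proof of Proposition 1

We use the reflection principle and decompose by the last crossing of zero. Fix $t\ge2$. Given the past, the selection in period $k$, and the set of actions to be observed, $D_k-D_{k-1}$ is $N(0,d_k)$. Here $d_k>0$ is the reduction in the posterior variance of $\Delta$.

Using randomness that the decision maker does not see, *mark* period $k$ with probability $\exp(-2(D_{k-1}D_k)^+/d_k)$. This is the probability that a Brownian bridge of duration $d_k$ from $D_{k-1}$ to $D_k$ hits zero. Period 1 is always marked, because $D_0=0$. Unmarked periods preserve the sign of $D$.

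Under the same conditioning, the density of $D_k$ at $x$, restricted to the event that period $k$ is marked, is the $N(0,d_k)$ density at $|x|+|D_{k-1}|$. It is thus symmetric in $x$.

Let $Q(x,\ell)$ be the probability that a Brownian motion started at $x$ avoids zero for a time $\ell$. It is even in $x$ and, for $x\ne0$, strictly decreasing in $\ell$. By the Markov property, and again under the same conditioning,
$$E\big[\mathbf 1\{k\text{ unmarked}\}\,Q(D_k,\ell)\big]=Q(D_{k-1},d_k+\ell).\tag{13}$$

Let $\ell_k$ be the reduction in variance that would result from observing both actions in all of periods $k+1,\dots,t$. It depends only on the sample sizes after period $k$. We have $d_{k+1}+\ell_{k+1}\le\ell_k$, with equality exactly when $S$ is observed in period $k+1$.

Let $\pi_k$ be the probability, given the first $k$ periods, that none of periods $k+1,\dots,t$ is marked. Backward induction from $\pi_t=1$, using Equation 13, gives
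$$\pi_k\ge Q(D_k,\ell_k).$$
Equality holds when $D_k>0$, because $S$ is then selected until the next mark.

For $k=1$, the inequality is strict with positive probability. Indeed, when $D_1<0$, the quantity $E_1[\Delta^+]$ is at most the prior standard deviation of $\Delta$. By Equation 1, $I$ is therefore selected in period 2 if $D_1$ is sufficiently negative. Action $S$ then goes unobserved with probability $1-q_S>0$.

Decomposing by the last marked period gives
$$P(D_t<0)-P(D_t>0)=-\sum_{k=1}^tE\big[\mathbf 1\{k\text{ marked}\}\operatorname{sgn}(D_k)\,\pi_k\big].$$
By symmetry of the marked density, each term vanishes if $\pi_k$ is replaced by $Q(D_k,\ell_k)$. The right side therefore equals
$$\sum_{k=1}^tE\Big[\mathbf 1\{k\text{ marked},\,D_k<0\}\big(\pi_k-Q(D_k,\ell_k)\big)\Big]>0 .$$
Ties have probability zero, and $P(\Delta<0)=1/2$. Hence $\alpha_t-\beta_t=P(D_t<0)-1/2>0$. ∎
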